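\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{A Short Proof of Threshold Optimality for the Age of Incorrect Information With Hybrid ARQ and Symmetric Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Age of Incorrect Information (AoII) counts the time slots for which a remote monitor has been wrong. We consider its minimization for an $N$-ary symmetric Markov source under a transmission rate constraint, using hybrid automatic repeat request (HARQ) with unlimited re-transmissions and a non-decreasing decoding probability. Bountrogiannis, Ephremides, Tsakalides and Tzagkarakis found that, depending on the source, it is optimal either to remain silent or to randomize between two adjacent thresholds. We give a short, self-contained proof of this theorem, with a corrected randomization probability. The long-run tail probabilities of the AoII satisfy two linear inequalities under every policy, and the threshold policy meets the relevant ones with equality. It therefore minimizes all tail probabilities at once, and is optimal for every non-decreasing penalty that satisfies the original summability condition. No Bellman equation or existence theory for constrained Markov decision processes is needed. For strictly increasing unbounded penalties, the original Lagrangian description of the thresholds follows as a consequence.
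\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{monitor} that tracks a remote source needs correct information, and an error usually becomes more harmful the longer it lasts. The Age of Information~\cite{kaul} measures how old the monitor's information is. The Age of Incorrect Information (AoII)~\cite{aoii} measures how long it has been wrong. When transmissions are rationed, the design question is how long an error should be tolerated before the transmitter reacts.

Without packet combining, the answer is a randomized threshold. This was shown in~\cite{aoii} for a linear penalty, and in~\cite{semantics} for non-decreasing penalties and a two-state model of the distortion. The latter work also found that the AoII-optimal policy minimizes the error probability. The authors of~\cite{salimnejad} optimize within the class of randomized threshold policies, again without combining, and obtain the parameters in closed form.

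With hybrid automatic repeat request (HARQ), a failed packet improves the chances of the next one, so the state must include a transmission count. This setting was studied in~\cite{ceran} for the ordinary age. For the AoII of a symmetric Markov source, Bountrogiannis, Ephremides, Tsakalides and Tzagkarakis~\cite{source} found that the optimal policy either never transmits or mixes two adjacent thresholds that ignore the count. Their sequel~\cite{sequel} treats general Markov sources, for which it leaves the optimality of thresholds open.

The only earlier proof for the symmetric HARQ problem that we know of is the one in~\cite{source}. It relaxes the constraint, establishes monotonicity of the value function in both state variables, and compares the increments of that function. It then returns to the constrained problem by verifying the five assumptions of Sennott's theory~\cite{sennott}. The comparison of increments rests on a lemma that is false as stated,\footnote{Lemma~4 of~\cite{source} asserts that if $\phi(x,y)$ increases in $x$ and does not increase in $y$, then $\partial\phi/\partial x$ does not increase in $y$. The function $\phi(x,y)=x-y/(1+x)$ on $x,y\geq0$ is a counterexample.} so an independent argument is also useful as a confirmation of the result.

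In this work, we compare the long-run distributions of the AoII directly. We keep the model of~\cite{source}, including its assumptions of unlimited re-transmissions and a non-decreasing decoding probability. Our contributions are as follows:
\begin{itemize}
\item We prove the optimality theorem of~\cite{source} from two linear inequalities for the tails of the AoII. They require only elementary inductions and Chebyshev's sum inequality.
\item The proof shows that one policy minimizes every tail probability among all feasible causal policies. Hence the optimal policy is the same for all non-decreasing penalties that satisfy the summability condition~\eqref{eq:summable}.
\item We obtain the threshold and the randomization probability without a search over multipliers. The probability corrects the formula printed in~\cite{source} (Remark~\ref{rem:rho}). For strictly increasing unbounded penalties, we also recover the Lagrangian threshold formula of~\cite{source}.
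\end{itemize}

Several ingredients have precedents. The monotonicity in Lemma~\ref{lem:survival} and the rearrangement~\eqref{eq:rearranged} appear in~\cite[Sec.~V-B]{source}, although we close the induction differently. Limits of state-action frequencies are a standard tool for constrained problems~\cite{altman}. Age optimality in the stochastic order is known for queueing systems~\cite{bedewy}. The Appendix uses the crossing points of the costs of consecutive thresholds, as in~\cite{aoii}.

The paper proceeds as follows. Section~\ref{sec:problem} defines the problem. Section~\ref{sec:structure} states the tail inequalities, Section~\ref{sec:optimal} deduces the optimal policy, and Section~\ref{sec:proofs} proves the results of Section~\ref{sec:structure}. Sections~\ref{sec:algorithm} and~\ref{sec:example} give closed forms and an example, and Section~\ref{sec:conclusion} concludes.

\section{Problem Definition}\label{sec:problem}

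\subsection{Communication and Source Model}

In each slot, the source keeps its value with probability $\alpha$ and moves to each of the other $N-1$ values with probability $\mu=(1-\alpha)/(N-1)$. We use only
\begin{equation}\label{eq:parameters}
0\leq\alpha<1,\qquad 0\leq\mu\leq1-\alpha,\qquad \alpha+\mu>0,
\end{equation}
so the limit $N=\infty$, $\mu=0$ is included. The two excluded cases are trivial: the source is constant if $\alpha=1$, and no action affects the AoII if $\alpha=\mu=0$.

A packet takes one slot and feedback is immediate. After $r$ failed packets for the current sample, the next one is decoded with probability $p(r)\in(0,1)$, where $p$ is non-decreasing on $\{0,1,\dots\}$. The count $r$ is cleared by a success, a change of the source, or an idle slot.

\subsection{Mathematical Formulation}

The state is $S_t=(\delta_t,r_t)$, where $\delta_t$ is the AoII and $r_t$ is the count, with $r_t=0$ whenever $\delta_t=0$. The action is $y_t=1$ (transmit) or $y_t=0$ (wait). Put
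\[
\theta=\alpha-\mu,\qquad \gamma_1(r)=\alpha(1-p(r)),\qquad \gamma_2(r)=1-\alpha-\mu(1-p(r)).
\]
The transitions are those of~\cite[Sec.~II-C]{source}:
\begin{itemize}
\item From $(0,0)$, either action leads to $(1,0)$ with probability $1-\alpha$.
\item From $(\delta,r)$ with $\delta>0$, waiting leads to $(\delta+1,0)$ with probability $1-\mu$.
\item From $(\delta,r)$ with $\delta>0$, transmitting leads to $(\delta+1,r+1)$ with probability $\gamma_1(r)$ and to $(\delta+1,0)$ with probability $\gamma_2(r)$.
\end{itemize}
In each case the remaining probability goes to $(0,0)$, and we call this transition a \emph{reset}. Note that $\gamma_1(r)+\gamma_2(r)=1-\mu-\theta p(r)$.

The penalty $f$ is non-decreasing and, as in~\cite{source}, satisfies
\begin{equation}\label{eq:summable}
\sum_{l\geq1}f(l+1)\gamma^l<\infty,\qquad\text{where }\gamma=\gamma_1(0)+\gamma_2(0)\in(0,1).
\end{equation}
In~\cite{source}, $f$ is also strictly increasing and unbounded. We need this only in Theorem~\ref{thm:lagrange}.

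A policy may be randomized and may depend on the whole history. Given an initial state and $R\in(0,1]$, the problem is
\begin{equation}\label{eq:cmdp}
\text{minimize }\ J_\pi=\limsup_{T\to\infty}\frac1T\sum_{t<T}E_\pi[f(\delta_t)]
\quad\text{subject to }\ C_\pi=\limsup_{T\to\infty}\frac1T\sum_{t<T}E_\pi[y_t]\leq R.
\end{equation}

\subsection{Threshold Policies}\label{sec:thresholds}

Let $\mu<\alpha$. The policy $\pi_n$ transmits exactly when $\delta_t\geq n$. For $n\geq1$ and $q\in[0,1]$, the mixture $\pi_{n,q}$ uses, independently in each slot, the threshold $n-1$ with probability $q$ and the threshold $n$ otherwise.

Let $s_l(r)$ be the probability that $l$ consecutive transmissions, begun with a positive AoII and count $r$, produce no reset:
\begin{equation}\label{eq:survival}
s_0(r)=1,\qquad s_{l+1}(r)=\gamma_2(r)s_l(0)+\gamma_1(r)s_l(r+1).
\end{equation}
Write $s_l=s_l(0)$ and $M=\sum_{l\geq0}s_l$. Clearly $s_l\leq\gamma^l$.

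A \emph{cycle} runs from one visit to $(0,0)$ to the next. Under the policies above, \eqref{eq:summable} makes the expected length and cost of a cycle finite, and likewise those of the initial segment. By the renewal-reward theorem~\cite[Sec.~3.6]{ross}, each long-run average is then a limit, equal to the expected sum over a cycle divided by the expected cycle length. For $\pi_n$ with $n\geq1$, the expected cycle length, the rate and the cost are
\begin{align*}
L_n&=1+(1-\alpha)\Big[\sum_{k=1}^{n-1}(1-\mu)^{k-1}+(1-\mu)^{n-1}M\Big],\qquad
C_n=\frac{(1-\alpha)(1-\mu)^{n-1}M}{L_n},\\
J_n&=\frac{f(0)}{L_n}+\frac{1-\alpha}{L_n}\Big[\sum_{k=1}^{n-1}(1-\mu)^{k-1}f(k)+(1-\mu)^{n-1}\sum_{l\geq0}s_lf(n+l)\Big].
\end{align*}
For $\pi_0$ we have $L_0=L_1$, $J_0=J_1$ and $C_0=1>C_1$. For $n\geq1$, the ratio $C_n/(1-C_n)$ is strictly decreasing and at most $M/n$. Hence $C_n$ decreases strictly to zero.

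A cycle visits the level $\delta=n-1$ at most once. So a cycle of $\pi_{n,q}$ is a cycle of $\pi_{n-1}$ with probability $q$, and a cycle of $\pi_n$ otherwise. Every long-run average of $\pi_{n,q}$ is therefore the convex combination of those of $\pi_{n-1}$ and $\pi_n$ in which $\pi_{n-1}$ has weight
\begin{equation}\label{eq:weight}
\frac{qL_{n-1}}{qL_{n-1}+(1-q)L_n}.
\end{equation}

\section{Structural Results for the Tails of the AoII}\label{sec:structure}

This section states the results on which the optimality proof rests. They are proved in Section~\ref{sec:proofs}.

Fix any policy $\pi$, and let $z_t=y_t\ind{\delta_t>0}$. Write $\langle X_t\rangle=\lim_iT_i^{-1}\sum_{t<T_i}E_\pi[X_t]$. By a diagonal argument, we can choose horizons $T_i\to\infty$ such that all of the limits
\[
F(k)=\langle\ind{\delta_t\geq k}\rangle\quad(k\geq1),\qquad u(r)=\langle z_t\ind{r_t=r}\rangle\quad(r\geq0)
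\]
exist. The results below hold for every such choice. We call $F$ the \emph{tail} of $\pi$.

Since $\gamma_1\leq\alpha$, we have $P(r_t\geq j)\leq\alpha^j$ for $t\geq j$. Hence $\langle z_td(r_t)\rangle=\sum_ru(r)d(r)$ for every bounded function $d$. In particular,
\[
c:=\sum_ru(r)=\langle z_t\rangle\leq\min\{C_\pi,F(1)\}.
\]
Fatou's lemma gives
\begin{equation}\label{eq:fatou}
J_\pi\geq J(F):=f(0)+\sum_{k\geq1}\big(f(k)-f(k-1)\big)F(k),
\end{equation}
with equality for the policies of Section~\ref{sec:thresholds}. It is therefore enough to minimize every $F(k)$.

\begin{proposition}\label{prop:wait}
If $\mu\geq\alpha$, every policy satisfies $F(k)\geq(1-\mu)^{k-1}(1-\alpha)/(1-\theta)$ for all $k\geq1$. The policy that never transmits attains equality here and in~\eqref{eq:fatou}.
\end{proposition}

For the rest of this section, let $\mu<\alpha$. Define
\[
d_l(r)=(1-\mu)s_l-s_{l+1}(r).
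\]
This is the gain in the probability of a reset within $l+1$ slots from transmitting at once, compared with waiting for one slot and transmitting afterwards.

\begin{lemma}\label{lem:survival}
For every $l\geq0$, the function $d_l(r)$ is non-negative and non-decreasing in $r$.
\end{lemma}

Thus, late packets of an HARQ round are the most valuable. The next lemma says that a policy cannot send a larger share of them than it does by completing every round. Let $w$ be the probability distribution on $\{0,1,\dots\}$ with $w(r)\propto\prod_{j<r}\gamma_1(j)$.

\begin{lemma}\label{lem:rounds}
For every policy and every bounded non-decreasing function $d$,
\[
\langle z_td(r_t)\rangle\leq c\sum_rw(r)d(r).
\]
Equality holds for $\pi_{n,q}$ with $n\geq2$.
\end{lemma}

Put $D_l=\sum_rw(r)d_l(r)\geq0$ and $\kappa=D_0=\theta\sum_rw(r)p(r)>0$.

\begin{proposition}\label{prop:tails}
Every policy satisfies
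\begin{align}
(1-\theta)F(1)&\geq1-\alpha-\kappa c,\label{eq:A}\\
F(k+l+1)&\geq(1-\mu)s_lF(k)-D_lc\qquad(k\geq1,\ l\geq0).\label{eq:B}
\end{align}
For $\pi_{n,q}$ with $n\geq2$, equality holds in~\eqref{eq:A}. It also holds in~\eqref{eq:B} when $l=0$ and $k\leq n-1$, and when $k=n-1$ and $l$ is arbitrary.
\end{proposition}

These equality cases reach every tail probability, which gives the following comparison.

\begin{theorem}\label{thm:tails}
Let $\mu<\alpha$, and let $F$ and $c$ belong to an arbitrary policy.
\begin{enumerate}
\item[(i)] If $n\geq2$ and $c\leq C_{\pi_{n,q}}$, then $F$ is pointwise at least the tail of $\pi_{n,q}$.
\item[(ii)] Whatever the value of $c$, $F$ is pointwise at least the tail of $\pi_1$.
\end{enumerate}
\end{theorem}

\section{Optimal Policy for the Constrained Problem}\label{sec:optimal}

We can now solve~\eqref{eq:cmdp}.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:parameters} and~\eqref{eq:summable}, with $p$ and $f$ non-decreasing. If $\mu\geq\alpha$, never transmitting is optimal for~\eqref{eq:cmdp}. If $\mu<\alpha$, define
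\begin{equation}\label{eq:optimal}
n^*=\min\{n\geq1:C_n\leq R\},\qquad
\rho=\frac{R-C_{n^*}}{C_{n^*-1}-C_{n^*}},\qquad
q^*=\frac{\rho L_{n^*}}{\rho L_{n^*}+(1-\rho)L_{n^*-1}}.
\end{equation}
Then $\pi^*=\pi_{n^*,q^*}$ has rate exactly $R$ and is optimal for~\eqref{eq:cmdp} from every initial state, with cost $\rho J_{n^*-1}+(1-\rho)J_{n^*}$. It depends neither on $f$ nor on the transmission count, and it randomizes in at most one recurrent state, namely $(n^*-1,0)$.
\end{theorem}

\begin{proof}
For $\mu\geq\alpha$, combine Proposition~\ref{prop:wait} with~\eqref{eq:fatou}. Let $\mu<\alpha$. The choice of $q^*$ makes the weight~\eqref{eq:weight} equal to $\rho$, which gives the stated rate and cost. Any feasible policy has $c\leq R$, so its tail is pointwise at least that of $\pi^*$. For $n^*\geq2$ this is Theorem~\ref{thm:tails}(i). For $n^*=1$ it is Theorem~\ref{thm:tails}(ii), because $\pi^*$ and $\pi_1$ then have the same state process. Now apply~\eqref{eq:fatou}.
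\end{proof}

\begin{remark}\label{rem:rho}
Theorem~2 of~\cite{source} specifies the mixture by requiring its rate to equal $R$, as we do. It then uses $\rho$ as the per-slot probability of the larger threshold. By~\eqref{eq:weight}, $\rho$ is instead the long-run weight of the smaller threshold, and the per-slot probability of that threshold must be $q^*$. Section~\ref{sec:example} shows that the distinction matters.
\end{remark}

In~\cite{source}, the two thresholds are described through the Lagrangian problem. For a fixed $\lambda\geq0$, this problem is to minimize $\limsup_TT^{-1}\sum_{t<T}E_\pi[f(\delta_t)+\lambda y_t]$ over all policies. The optimality proof above does not need that description, but it yields it. Define
\begin{align*}
g_n(\lambda)&=J_n+\lambda C_n,\qquad V_n(\delta)=\sum_{l\geq0}s_l\big(f(\delta+l)+\lambda-g_n(\lambda)\big),\\
G_n(\lambda)&=(1-\mu)V_n(n+1)-V_n(n)+f(n)-g_n(\lambda).
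\end{align*}
These are the quantities in~\cite[Thm.~1]{source}, where $s_l$ is written as $\sum_iP^l_{0,i}$.

\begin{theorem}\label{thm:lagrange}
In addition to the assumptions of Theorem~\ref{thm:main}, let $\mu<\alpha$ and let $f$ be strictly increasing and unbounded. For every $\lambda\geq0$, the threshold
\[
n_\lambda=\min\{n\geq1:G_n(\lambda)>0\}
\]
is finite, and $\pi_{n_\lambda}$ solves the Lagrangian problem. Moreover, $n_\lambda$ is non-decreasing in $\lambda$. At $\lambda^*=\inf\{\lambda\geq0:C_{n_\lambda}\leq R\}$ we have $n_{\lambda^*}=n^*$, and both $\pi_{n^*}$ and $\pi_{n^*-1}$ solve the Lagrangian problem.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lagrange} together contain Theorems~1 and~2 of~\cite{source}, with the correction in Remark~\ref{rem:rho}, as well as its never-transmit result.

\section{Proofs of the Structural Results}\label{sec:proofs}

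We use without comment that $\langle X_{t+j}\rangle=\langle X_t\rangle$ for bounded $X_t$ and fixed $j$.

\subsection{Proof of Proposition~\ref{prop:wait}}

For any $\theta$ and any $k\geq1$, the transition probabilities give
\begin{align}
P(\delta_{t+1}\geq1)&=1-\alpha+\theta P(\delta_t\geq1)-\theta E[z_tp(r_t)],\label{eq:balance}\\
P(\delta_{t+1}\geq k+1)&=(1-\mu)P(\delta_t\geq k)-\theta E[y_t\ind{\delta_t\geq k}p(r_t)].\nonumber
\end{align}
If $\theta\leq0$, averaging yields $(1-\theta)F(1)\geq1-\alpha$ and $F(k+1)\geq(1-\mu)F(k)$, with equality when there are no transmissions. In that case the AoII survives each slot with probability $1-\mu\leq\gamma$, so the renewal-reward theorem applies and gives equality in~\eqref{eq:fatou}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:survival}}

We show by induction on $l$ that $s_l(r)$ is non-increasing in $r$ and that $\alpha s_l(r)\geq\mu s_l$ for all $r$. Both claims hold for $l=0$. Rewrite~\eqref{eq:survival} as
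\begin{equation}\label{eq:rearranged}
s_{l+1}(r)=(1-\alpha)s_l+(1-p(r))\big[\alpha s_l(r+1)-\mu s_l\big].
\end{equation}
By the induction hypothesis, the bracket is non-increasing in $r$ and lies in $[0,\theta s_l]$. Hence $s_{l+1}(r)$ is non-increasing in $r$, and
\begin{equation}\label{eq:sandwich}
(1-\alpha)s_l\leq s_{l+1}(r)\leq(1-\mu)s_l.
\end{equation}
Since $\alpha(1-\alpha)-\mu(1-\mu)=\theta(1-\alpha-\mu)\geq0$, it follows that
\[
\alpha s_{l+1}(r)\geq\alpha(1-\alpha)s_l\geq\mu(1-\mu)s_l\geq\mu s_{l+1}.
\]
This completes the induction. The lemma follows from the monotonicity of $s_{l+1}(r)$ and the upper bound in~\eqref{eq:sandwich}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:rounds}}

The count $r+1$ is reached only by a transmission at count $r$, so $P(r_{t+1}=r+1)=\gamma_1(r)E[z_t\ind{r_t=r}]$. Hence $u(r+1)\leq\gamma_1(r)u(r)$, which means that $v=u/w$ is non-increasing. As in Chebyshev's sum inequality,
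\[
\sum_ru(r)d(r)-c\sum_rw(r)d(r)=\frac12\sum_{r,j}w(r)w(j)\big(v(r)-v(j)\big)\big(d(r)-d(j)\big)\leq0.
\]
Under $\pi_{n,q}$, the event $r_{t+1}>0$ implies $\delta_{t+1}\geq n$ and hence $z_{t+1}=1$. So $u(r+1)=\gamma_1(r)u(r)$, the function $v$ is constant, and equality holds.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:tails}}

Averaging~\eqref{eq:balance} and applying Lemma~\ref{lem:rounds} to $d=\theta p$ gives~\eqref{eq:A} and its equality case.

Let $H_t$ be the history up to and including $S_t$. We claim that, for all $t$ and on $\{\delta_t>0\}$,
\[
P(\delta_{t+l}=\delta_t+l\mid H_t)\geq s_l(r_t).
\]
This is trivial for $l=0$. If it holds for $l$, then conditioning on the next state gives
\begin{align}
P(\delta_{t+l+1}=\delta_t+l+1\mid H_t,y_t)&\geq y_ts_{l+1}(r_t)+(1-y_t)(1-\mu)s_l\nonumber\\
&=(1-\mu)s_l-y_td_l(r_t).\label{eq:step}
\end{align}
Because $d_l\geq0$, the right side is at least $s_{l+1}(r_t)$. This proves the claim, and~\eqref{eq:step} with it, for all $l$.

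For $k\geq1$, we have $\delta_{t+l+1}\geq k+l+1$ exactly when $\delta_t\geq k$ and $\delta_{t+l+1}=\delta_t+l+1$. Multiply~\eqref{eq:step} by $\ind{\delta_t\geq k}$, take expectations, and use $y_t\ind{\delta_t\geq k}\leq z_t$ and $d_l\geq0$:
\[
P(\delta_{t+l+1}\geq k+l+1)\geq(1-\mu)s_lP(\delta_t\geq k)-E[z_td_l(r_t)].
\]
Averaging and applying Lemmas~\ref{lem:survival} and~\ref{lem:rounds} gives~\eqref{eq:B}.

Now consider $\pi_{n,q}$ with $n\geq2$ and $k\leq n-1$. Here $y_t\ind{\delta_t\geq k}=z_t$, and Lemma~\ref{lem:rounds} holds with equality. Inequality~\eqref{eq:step} is exact if $l=0$. It is also exact on $\{\delta_t\geq n-1\}$, since the policy then transmits in every later slot until the reset. This gives both equality cases.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:tails}}

(i) Let $F^*$ be the tail of $\pi_{n,q}$. The right sides of~\eqref{eq:A} and~\eqref{eq:B} are non-increasing in $c$ and non-decreasing in $F(k)$. Compare them with the equalities for $F^*$. Inequality~\eqref{eq:A} gives $F(1)\geq F^*(1)$. Inequality~\eqref{eq:B} with $l=0$ carries this to $F(k)\geq F^*(k)$ for all $k\leq n-1$. Inequality~\eqref{eq:B} with $k=n-1$ then gives $F(n+l)\geq F^*(n+l)$ for all $l\geq0$.

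(ii) Substitute $c\leq F(1)$ into~\eqref{eq:A}, and into~\eqref{eq:B} with $k=1$:
\[
(1-\theta+\kappa)F(1)\geq1-\alpha,\qquad F(l+2)\geq F(1)\sum_rw(r)s_{l+1}(r).
\]
Both are equalities for $\pi_1=\pi_{2,1}$, which has $c=F(1)$.\hfill$\square$

\section{Algorithmic Implementation}\label{sec:algorithm}

The equality cases also determine the optimal parameters. Define
\[
b_1=\frac{1-\alpha-\kappa R}{1-\theta},\qquad b_{k+1}=(1-\mu)b_k-\kappa R.
\]

\begin{corollary}\label{cor:closed}
If $\mu<\alpha$, then $n^*=\min\{k\geq1:b_k\leq R\}$. If also $n^*\geq2$, then $q^*=(R-b_{n^*})/(b_{n^*-1}-b_{n^*})$.
\end{corollary}

\begin{proof}
If $n^*=1$, equality in~\eqref{eq:A} for $\pi_1$ gives $b_1\leq C_1\leq R$. If $n^*\geq2$, Proposition~\ref{prop:tails} shows that the tail of $\pi^*$ equals $b_k$ for $k\leq n^*$. These values decrease strictly, since each level has positive stationary probability. The rate of $\pi^*$ is $R=b_{n^*}+q^*(b_{n^*-1}-b_{n^*})$ with $0\leq q^*<1$, and both claims follow.
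\end{proof}

For $0<\mu<\alpha$, the recursion gives $\mu b_k+\kappa R=(1-\mu)^{k-1}(1-\alpha)(\mu+\kappa R)/(1-\theta)$. Therefore
\[
n^*=1+\max\left\{0,\ \left\lceil\frac{1}{\log(1-\mu)}\log\frac{(1-\theta)(\mu+\kappa)R}{(1-\alpha)(\mu+\kappa R)}\right\rceil\right\}.
\]
This has the same form as the threshold found in~\cite{salimnejad} for a model without combining. The HARQ protocol affects the optimal policy only through the number $\kappa$.

\section{Numerical Example}\label{sec:example}

Take $N=3$, $\alpha=1/2$, $p\equiv1/2$ and $R=1/2$. Then $\mu=\theta=1/4$, $\kappa=1/8$, $b_1=7/12$ and $b_2=3/8$. Corollary~\ref{cor:closed} gives $n^*=2$ and $q^*=3/5$.

As a check, the cycle formulas give $M=8/3$, $L_1=7/3$, $L_2=5/2$, $C_1=4/7$ and $C_2=2/5$. The rate of $\pi_{2,q}$ is $(6+2q)/(15-q)$, which equals $R$ only at $q=3/5$. Since $\rho=7/12$, neither $\rho$ nor $1-\rho$ is the correct per-slot probability.

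\section{Conclusion}\label{sec:conclusion}

For a symmetric Markov source and HARQ with a non-decreasing decoding probability, the optimal policy can be read off from two linear inequalities for the tails of the AoII. The argument also explains why the policy does not depend on the penalty.

The monotonicity of $p$ is used in Lemma~\ref{lem:survival} and in the applications of Lemma~\ref{lem:rounds}. A decoder that discards its buffer after a fixed number of packets, as in the simulations of~\cite{source}, has a periodic $p$. Unless it is constant, such a $p$ falls outside the monotonicity assumption of~\cite{source} and of this paper, and we make no claim about it. Extending the tail comparison to that case, or to the asymmetric sources of~\cite{sequel}, would be of interest.

\appendix[Proof of Theorem~\ref{thm:lagrange}]

\emph{Reduction to thresholds.} By Fatou's lemma, the Lagrangian cost of any policy is at least $J(F)+\lambda c$. We show that this is at least $\inf_{n\geq1}g_n(\lambda)$.
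\begin{itemize}
\item If $c\geq C_1$, it is at least $g_1(\lambda)$ by Theorem~\ref{thm:tails}(ii).
\item If $0<c<C_1$, choose $\pi_{n,q}$ with $n\geq2$ and rate $c$. By Theorem~\ref{thm:tails}(i) and~\eqref{eq:weight}, it is at least a convex combination of $g_{n-1}(\lambda)$ and $g_n(\lambda)$.
\item If $c=0$, Theorem~\ref{thm:tails} gives $J(F)\geq J_n=g_n(\lambda)-\lambda C_n$ for all $n$, and $C_n\to0$.
\end{itemize}

\emph{The sign of $G_n$.} Put $\lambda_n=(J_{n+1}-J_n)/(C_n-C_{n+1})$, so that $\lambda_0=0$. For $n\geq1$, sum $f(\delta_t)+\lambda y_t-g_n$ over one cycle. The expected sum is $0$ under $\pi_n$ and $L_{n+1}(g_{n+1}-g_n)$ under $\pi_{n+1}$. The two policies agree until level $n$ is reached, which happens with probability $(1-\alpha)(1-\mu)^{n-1}$. From there, the expected remaining sums are $V_n(n)$ and $f(n)-g_n+(1-\mu)V_n(n+1)$, respectively. Thus, for every real $\lambda$,
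\begin{equation}\label{eq:sign}
(1-\alpha)(1-\mu)^{n-1}G_n(\lambda)=L_{n+1}\big(g_{n+1}(\lambda)-g_n(\lambda)\big)=L_{n+1}(C_n-C_{n+1})(\lambda_n-\lambda).
\end{equation}

\emph{The crossing points increase strictly to infinity.} Expanding $V_n$ gives
\[
G_n(\lambda)=h(n)-(1-\mu M)g_n(\lambda)-\lambda\mu M,\qquad h(n)=\sum_{l\geq0}d_l(0)f(n+l+1),
\]
where $1-\mu M=\sum_ld_l(0)\geq0$. Since $0\leq d_l(0)\leq\gamma^l$ and $d_0(0)=\theta p(0)>0$, the function $h$ is finite, strictly increasing and unbounded.

At $\lambda=\lambda_n$ with $n\geq1$, we have $G_n=0$ and $g_{n+1}=g_n$. Hence $G_{n+1}=h(n+1)-h(n)>0$, and~\eqref{eq:sign} gives $\lambda_{n+1}>\lambda_n$. Also $\lambda_1>0$. Indeed, the tail of $\pi_2$ is at least that of $\pi_1$, and it is strictly larger at $k=1$ by the equality case of~\eqref{eq:A}, so $J_2>J_1$. Finally, suppose that $\lambda_n\leq\lambda$ for all $n$. Then~\eqref{eq:sign} gives $G_n(\lambda)\leq0$ and $g_n(\lambda)\leq g_1(\lambda)$ for all $n\geq1$, which contradicts $h(n)\to\infty$.

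\emph{Conclusion.} By~\eqref{eq:sign}, $n_\lambda=n$ exactly when $\lambda_{n-1}\leq\lambda<\lambda_n$, and this $n$ minimizes $g_n(\lambda)$. So $n_\lambda$ is finite and non-decreasing, and $\pi_{n_\lambda}$ solves the Lagrangian problem. The condition $C_{n_\lambda}\leq R$ is equivalent to $n_\lambda\geq n^*$, that is, to $\lambda\geq\lambda_{n^*-1}$. Therefore $\lambda^*=\lambda_{n^*-1}$, $n_{\lambda^*}=n^*$ and $g_{n^*-1}(\lambda^*)=g_{n^*}(\lambda^*)$.\hfill$\square$

\end{document}
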